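# *Residual, yet not private*: Sharp Leakage Bounds for Additive Shared–Private Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a shared–private factorization, the private representation should carry no information about the shared factor. FAnchor (Vo et al., 2026) learns it with a Matryoshka-like loss, in which a private decoder adds a correction to a reconstruction made from the shared anchor. Its identifiability guarantee covers only the shared representation. We ask how far that guarantee extends to the private one, granting a perfect anchor, independent factors and unrestricted decoders.

First, under full-rank affine mixing, normalizing the target forces every minimizer to encode the *entire* shared factor. For analytic mixing of compact latent manifolds, we find the exact logarithmic rate at which leakage grows as the loss approaches its minimum. This rate is positive unless the embedding is already an orthogonal product. Second, for rotation-invariant embeddings of spherical latents, we compute the high-dimensional limit of the optimal loss under a capacity budget or a leakage budget. In a bilinear example, optimal codes spend half of all capacity beyond an explicit threshold on the shared factor. Finally, in the rotation-invariant model, constraining leakage makes the same loss recover the true private factor.

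## 1. Introduction

Multimodal contrastive objectives can isolate the information common to all modalities [2, 3]. FAnchor [1] pairs such an objective with a second one for modality-specific information. An anchor decoder reconstructs the normalized pretrained embedding, and a private decoder adds a correction. Vo et al. give a block-identifiability result for the shared branch and assess the private branch with linear probes.

Their experiments leave two patterns to explain. On Clevr-4, shared-to-private leakage tends to grow with the size of the representation. On VGGSounder, private-task performance and leakage rise together along a diagonal. Possible causes include an imperfect anchor, spare capacity, and shared and private information that cannot be separated [4].

We remove these causes and find that the loss itself can require leakage. Subtracting the anchor's prediction removes the shared factor from the conditional *mean* of the embedding. The directions and the scale of the remaining variation may still depend on that factor. An additive private decoder cannot see the anchor, so it must obtain this information from the private code.

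**Contributions.** Assuming a perfect anchor and independent factors, we prove three kinds of results.

1. **Unlimited capacity.** Under full-rank affine mixing, every minimizer reveals the shared factor. Under analytic mixing of compact manifolds, the least leakage at excess loss $\varepsilon$ is $(\nu/2+o(1))\log(1/\varepsilon)$ for an explicit integer $\nu$. We characterize when $\nu=0$ (Section 4.2).
2. **Exact trade-offs.** For rotation-invariant embeddings in high dimension, we give matching upper and lower bounds on the loss under a capacity budget or a leakage budget. Under a capacity budget, we also characterize how much near-optimal codes leak. None of these limits depends on the positive weight given to the coarse reconstruction term (Section 4.3).
3. **An attainable guarantee.** For the same embeddings, near-optimal codes with negligible leakage recover the true private factor. Under an additional condition on the kernel, an exact version holds in every dimension (Section 4.4).

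Section 5 works out two examples. In the first, both patterns above appear, although each factor is a linear function of the embedding.

## 2. Background and Related work

### 2.1. Factorization and additive decoders

The guarantees in [1–3] concern shared factors. Wang et al. [4] study a preservation–leakage trade-off that arises when shared and private information are entangled. In our models the factors are independent and exactly recoverable.

Lachapelle et al. [5] show that additive decoders identify latent blocks when the true mixing is additive and sufficiently nonlinear, among other conditions. Vo et al. cite this in support of their design. We study what the decoder learns when the normalized target need not be additive.

### 2.2. Residuals and concept erasure

It is known that a residual can depend on its predictor. In video coding, this dependence accounts for the gap between residual and conditional coding [6]. Equal conditional means defeat linear probes without implying independence [7], and residualization has been observed to increase nonlinear recoverability [8].

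Minimizing mutual information under a distortion constraint is the privacy–distortion problem [9]. Its zero-leakage endpoint is related to Wasserstein barycenters [10]. Work on perfect concept erasure measures utility by retained information [11], or by a decoder that receives the code and the concept jointly [12]. Under either criterion, the true private factor is a perfect solution in our models. The trade-offs below come from adding two separately decoded outputs.

### 2.3. Tools

Section 4.2 uses Rényi's information dimension [15], in the spirit of the rate–distortion dimension [16]. Section 4.3 splits a conditional distribution into a few dominant directions and a remainder on which independent samples are nearly orthogonal. This idea, and the entropy cost $-\frac12\log(1-q)$ of an overlap $q$, are familiar from mean-field theory [13, 14]. We apply it at two nested levels of conditioning, because the two decoders can cancel each other's errors.

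## 3. The private objective

We fix one modality and grant the shared branch everything it aims for.

**Assumption 1 (Perfect anchor, independent factors).** The shared factor $s$ and the private factor $w$ are independent. The reconstruction target is $e=f(s,w)$, where $f$ is injective and $\|e\|=1$. The anchor is an invertible function of $s$.

A *code* $\hat w$ is any measurable, possibly randomized, function of $e$. The anchor is itself a function of $e$, so this includes the conditioned adapter of [1]. The decoders $A=A(s)$ and $D=D(\hat w)$ are arbitrary square-integrable functions. For a fixed $\omega>0$, consider

$$
\mathcal L=\omega\,\mathbb E\|A-e\|^2+\mathbb E\|A+D-e\|^2. \tag{1}
$$

FAnchor uses $\omega=1$. We measure *leakage* by $I(s;\hat w)$ and preserved private information by $I(w;\hat w\mid s)$, both in nats.

Let $\mu(s)=\mathbb E[e\mid s]$, and let $r=e-\mu(s)$ be the residual. The *excess loss* $\Delta=\mathcal L-\omega\,\mathbb E\|r\|^2$ satisfies

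$$
\Delta=\omega\,\mathbb E\|A-\mu\|^2+\mathbb E\|A-\mu+D-r\|^2\ \ge\ \frac{\omega}{1+\omega}\,\mathbb E\|D-r\|^2. \tag{2}
$$

Its minimum is zero, attained exactly when $A=\mu$ and $D=r$. If the refined reconstruction could be any joint function of the anchor and the code, then $\hat w=w$ would reach this minimum without leakage.

## 4. Formal limits

### 4.1. Assumptions on the data generating process

Assumption 1 holds throughout. Besides affine mixing, we consider two models.

**Assumption 2 (Analytic mixing).** The factors have densities on compact, connected, real-analytic manifolds without boundary, of dimensions $d_s,d_w\ge1$. The map $f$ is a real-analytic embedding of their product into the unit sphere of $\mathbb R^N$.

**Assumption 3 (Rotation-invariant mixing).** The factors are uniform on the unit spheres of $\mathbb R^{n_s}$ and $\mathbb R^{n_w}$. The target lies in a separable Hilbert space, and

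$$
\langle f(s,w),f(s',w')\rangle=\kappa(s\cdot s',\,w\cdot w'),\qquad \kappa(p,q)=\sum_{i,j\ge0}c_{ij}\,p^iq^j .
$$

The coefficients are fixed, nonnegative and sum to one, with $c_{10},c_{01}>0$ and $L:=\sum(i+j)c_{ij}<\infty$. Limits are taken as $n=n_s+n_w\to\infty$ with $n_s/n\to\alpha\in(0,1)$. We write $\beta=1-\alpha$.

Up to isometry, such an embedding is

$$
f(s,w)=\bigoplus_{i,j}\sqrt{c_{ij}}\;s^{\otimes i}\otimes w^{\otimes j}. \tag{3}
$$

It is finite-dimensional when $\kappa$ is a polynomial. Since $c_{10},c_{01}>0$, *linear* adapters can recover $s$ and $w$ exactly.

### 4.2. Leakage with unlimited capacity

Normalizing the target is already enough to cause complete leakage. All proofs are in Appendix A.

**Proposition 1 (Affine mixing).** *Let $(s,w)$ have a density on $\mathbb R^{d_s}\times\mathbb R^{d_w}$, with $d_s,d_w\ge1$. Let $e$ be the normalization of $g+G_ss+G_ww$, where $[\,g\ \ G_s\ \ G_w\,]$ has full column rank. There are a linear functional $\Gamma_0$ and a linear map $\Gamma_1$ such that every minimizer of (1) satisfies*

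$$
s=\frac{\Gamma_1D(\hat w)}{\Gamma_0D(\hat w)}\qquad\text{almost surely.}
$$

**Remark.** One minimizer uses $\hat w=r$. Since $\mathbb E[r\mid s]=0$, no least-squares linear probe on this code predicts any function of $s$ better than a constant does. Complete leakage can therefore be invisible to linear probing.

Next we consider nonlinear mixing and approximate minimizers. Define

$$
\Lambda(\varepsilon)=\inf\{I(s;\hat w):\Delta\le\varepsilon\},
$$

where the infimum is over all codes and decoders.

**Definition 1 (Orthogonal product).** The embedding is an *orthogonal product* if there is an orthogonal projector $\Pi$ such that $\Pi f(s,w)$ depends only on $s$, while neither the range nor the mean of $w\mapsto(I-\Pi)f(s,w)$ depends on $s$.

In this case both blocks have constant norm, and the linear code $(I-\Pi)e$ already minimizes (1).

**Proposition 2 (Exact leakage exponent).** *Under Assumption 2, let $\nu+d_w$ be the maximal rank of the Jacobian of $(s,w)\mapsto r$. Then $0\le\nu\le d_s$ and*

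$$
\lim_{\varepsilon\to0}\frac{\Lambda(\varepsilon)}{\log(1/\varepsilon)}=\frac\nu2 .
$$

*Moreover:*

1. *We have $\nu=0$ if and only if the embedding is an orthogonal product. Otherwise every exact minimizer has infinite leakage.*
2. *Both $\nu=1$ and $\nu=d_s$ occur for all $d_s,d_w\ge1$.*

### 4.3. Exact trade-offs under a budget

A bottleneck might be expected to prevent leakage, since capacity spent on $s$ duplicates the anchor. Our main result determines when it does. We measure capacity by the logarithm of the number of code values, because with unrestricted maps one real coordinate already has unlimited capacity.

Under Assumption 3, define

$$
\Phi(p,q)=\kappa(p,q)-\kappa(p,0),\qquad J(p)=-\tfrac12\log(1-p),\qquad \gamma=\sum_{i,j\ge1}c_{ij}.
$$

The residual variance tends to $\Phi(1,1)$. The part of it due to interactions between $s$ and $w$ is $\gamma$.

**Proposition 3 (Capacity budget).** *Under Assumption 3, fix $R>0$ and let $\mathcal M_R$ be the set of maximizers in*

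$$
\Psi(R)=\max\{\Phi(p,q):\ p,q\in[0,1),\ \alpha J(p)+\beta J(q)\le R\}. \tag{4}
$$

*As $n\to\infty$, the infimum of $\Delta$ over codes with at most $e^{nR}$ values converges to $\Phi(1,1)-\Psi(R)$. Moreover:*

1. *For any sequence of such codes and decoders attaining this limit, every limit point of*
$$
\tfrac1n\big(I(s;\hat w),\ I(w;\hat w\mid s)\big)
$$
*lies in the convex hull of $\{(\alpha J(p),\beta J(q)):(p,q)\in\mathcal M_R\}$.*
2. *For all sufficiently small $R$, every maximizer has $p=0$.*
3. *If $\gamma>0$, then as $R\to\infty$, uniformly over $\mathcal M_R$,*
$$
\alpha J(p)=\alpha R-\frac{\alpha\beta}{2}\log\frac{\alpha\,\partial_q\Phi(1,1)}{\beta\,\partial_p\Phi(1,1)}+o(1).
$$

A code that spread its capacity evenly over all latent coordinates would leak $\alpha R$ nats per coordinate. By item 3, any interaction at all makes optimal high-capacity codes leak this much, up to an additive constant.

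One can instead restrict leakage directly. The next result bounds what any regularizer can achieve, at any capacity.

**Proposition 4 (Leakage budget).** *Under Assumption 3, let $\hat\phi$ be the least concave majorant on $[0,\infty)$ of $\phi(x)=\Phi(1-e^{-2x},1)$. For every $\ell\ge0$,*

$$
\lim_{n\to\infty}\ \inf\{\Delta: I(s;\hat w)\le n_s\ell\}=\Phi(1,1)-\hat\phi(\ell).
$$

*Codes with $I(s;\hat w)=o(n)$ have $\Delta\ge\gamma-o(1)$, and $\hat w=w$ attains this bound asymptotically.*

### 4.4. Identifiability of private factors

With a joint decoder, independence from $s$ does not identify $w$. Under Assumption 3, rotating $w$ by any $s$-dependent orthogonal matrix gives a code that is independent of $s$ and allows perfect reconstruction. The additive loss removes this ambiguity.

**Proposition 5 (Identifying private information).** *Under Assumption 3:*

1. *If $I(s;\hat w)=o(n)$ and $\Delta\to\gamma$, then $\mathbb E\|\Gamma D(\hat w)-w\|^2\to0$ for a linear map $\Gamma$ that depends only on $f$.*
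2. *Fix the dimensions, and suppose that $\kappa(p,q)<\kappa(p,1)$ for all $|p|\le1$ and $-1\le q<1$. Among deterministic codes independent of $s$, the minimum of (1) is attained. For every minimizer, $\hat w$ and $w$ are almost surely functions of each other.*

## 5. Examples

Both examples take $n_s=n_w$.

### 5.1. Bilinear mixing

**Setup.** For $b,c>0$ with $b+c<1$, let

$$
f(s,w)=\big(\sqrt{1-b-c}\;s,\ \sqrt b\,w,\ \sqrt c\;s\otimes w\big),\qquad\text{so that}\quad \Phi(p,q)=q(b+cp).
$$

**Results.** Put $x=1-p$ and $y=1-q$. Problem (4) reduces to minimizing $cx+(b+c)y$ subject to $xy=e^{-4R}$ and $0<x,y\le1$. Its unique solution has

$$
x=\min\{1,e^{-2(R-R_c)}\},\qquad R_c=\tfrac14\log(1+b/c).
$$

Every asymptotically optimal sequence of codes therefore satisfies

$$
\frac{I(s;\hat w)}n\to\frac{(R-R_c)_+}{2},\qquad \frac{I(w;\hat w\mid s)}n\to R-\frac{(R-R_c)_+}{2}.
$$

Beyond $R_c$, preservation and leakage move along a line of slope one.

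Here $\phi$ is concave, so a leakage budget $n_s\ell$ gives limiting excess loss $ce^{-2\ell}$. The best codes without leakage miss a fraction $c/(b+c)$ of the residual variance. This fraction can be arbitrarily close to one.

### 5.2. A wide ReLU layer

**Setup.** Apply an infinitely wide Gaussian ReLU layer to $(s,w)/\sqrt2$. Its normalized kernel is $\kappa(p,q)=\psi((p+q)/2)$, where

$$
\psi(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.
$$

The function $\psi$ has nonnegative Taylor coefficients [18]. It is strictly increasing, with $\psi'(0)=\frac12$ and $\psi'(1)=1$. Hence Propositions 3–5 apply.

**Results.** The limiting residual variance is $1-\psi(\frac12)\approx0.391$. Of this, $\gamma=\frac13-\frac{\sqrt3-1}{\pi}\approx0.100$ cannot be reconstructed without leakage. At large $R$, the limiting leakage per latent coordinate is $\frac R2-\frac18\log3+o(1)$.

## 6. Conclusion

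Even with a perfect anchor and independent factors, the Matryoshka-like loss can force shared information into the private code. We computed the exact leakage exponent for analytic mixing, and the exact high-dimensional trade-offs for rotation-invariant mixing. In the latter model, a leakage constraint yields a guarantee for the private factor, at limiting excess loss $\gamma$.

These results concern the population loss. The lower bounds on the loss also hold for restricted networks, but the matching constructions and the statements about optimal codes allow arbitrary maps. Our capacity measure is not the dimension of a small MLP, and we have not tested how much of the leakage reported in [1] comes from this mechanism. Nonlinear probes of the private decoder's output would be a direct way to find out.

## A. Proofs

### A.1. Proof of Proposition 1

Let $\varrho=\|g+G_ss+G_ww\|$, which the rank condition bounds away from zero. A left inverse of $[\,g\ \ G_s\ \ G_w\,]$ maps $e$ to $(1,s,w)/\varrho$. Let $\Gamma_0$ be its first row and $\Gamma_1$ its next $d_s$ rows. Then

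$$
\Gamma_0r=\varrho^{-1}-\mathbb E[\varrho^{-1}\mid s],\qquad \Gamma_1r=(\Gamma_0r)\,s .
$$

For fixed $s$, the function $\varrho^2$ is a nonconstant polynomial in $w$, so its level sets are null. Hence $\Gamma_0r\ne0$ almost surely. By (2), every minimizer has $D(\hat w)=r$. ∎

### A.2. Proof of Proposition 2

By compactness, the maps $f(\cdot,w)$ extend holomorphically and boundedly to a common complex neighborhood of each $s$. Thus $\mu$ and $r$ are analytic. The derivative $\partial_wr=\partial_wf$ is injective, so $0\le\nu\le d_s$.

**Step 1. Reduce to a quantized residual.**

Let $\delta=\sqrt{\varepsilon/N}$ and $[x]=\lfloor x/\delta\rfloor$, taken coordinatewise. The code $\hat w=[r]$, with $A=\mu$ and $D=\delta\hat w$, has $\Delta\le\varepsilon$.

Conversely, suppose $\Delta\le\varepsilon$ and put $Z=[r]-[D]$. Then $\|Z\|\le\|r-D\|/\delta+\sqrt N$. By (2), the integer vector $Z$ has second moment, and hence entropy, bounded in terms of $N$ and $\omega$. Since $[r]$ is a function of $(\hat w,Z)$, we have $I(s;[r])\le I(s;\hat w)+H(Z)$. Therefore

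$$
\Lambda(\varepsilon)=H([r])-H([r]\mid s)+O(1). \tag{5}
$$

**Step 2. Compute the two entropies.**

Rényi's theorem [15] states that a bounded random vector $X\in\mathbb R^m$ with a density satisfies $H([X])/\log(1/\delta)\to m$. A bi-Lipschitz image of $X$ has the same limit, because the image or preimage of one grid cell meets boundedly many cells.

Let $z$ have a density on a compact connected analytic manifold, and let $h$ be an analytic map into $\mathbb R^N$ of maximal rank $m$. The rank equals $m$ on an open set of full measure. Fix $\eta>0$. By the constant rank theorem, there are finitely many disjoint Borel pieces, of total probability at least $1-\eta$, on each of which $h(z)$ is a bi-Lipschitz image of a bounded vector with a density on $\mathbb R^m$.

Conditioning on the piece changes the entropy by a constant independent of $\delta$. The remainder contributes between $0$ and $\eta N\log(1/\delta)+O(1)$. Letting $\delta\to0$ and then $\eta\to0$ gives $H([h(z)])/\log(1/\delta)\to m$.

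Apply this to $r$, and to each $r(s,\cdot)$ using bounded convergence in $s$. The limits are $d_w+\nu$ and $d_w$. Substituting in (5) proves the exponent.

**Step 3. Characterize $\nu=0$.**

If $\nu=0$, the range of $\partial_sr$ lies in that of $\partial_wr$ everywhere. Along any smooth path $s(t)$, the equation

$$
\partial_wr\;\dot w=-\partial_sr\;\dot s
$$

thus defines a smooth time-dependent vector field. Its solutions exist along the whole path by compactness, and they keep $r$ constant. By connectedness, the range $\mathcal R$ of $r(s,\cdot)$ is the same for all $s$. The unit norm of $f$ now gives

$$
\|\mu(s)\|^2+2\langle\mu(s),x\rangle+\|x\|^2=1\qquad\text{for all }s\text{ and all }x\in\mathcal R .
$$

Fix $s_0$ and average over $x=r(s_0,w)$, which has mean zero. This shows that $\|\mu(s)\|$ is constant. Subtracting two instances of the identity then gives $\mu(s)-\mu(s')\perp\mathcal R$.

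Let $\Pi$ project onto the span of these differences. Then $\Pi e=\Pi\mu(s)$ and $(I-\Pi)e=x_0+r$ for a constant $x_0$. The latter block has range $x_0+\mathcal R$ and mean $x_0$ for every $s$, so the embedding is an orthogonal product.

Conversely, for an orthogonal product the entire range of $r$ equals that of $r(s_0,\cdot)$. This is a $d_w$-dimensional manifold, so $\nu=0$. Finally, an exact minimizer leaks at least $\Lambda(\varepsilon)$ for every $\varepsilon>0$, which is unbounded when $\nu\ge1$.

**Step 4. Exhibit the extreme values.**

Take $s,w$ uniform on spheres. Let $f=(\cos\theta(s)\,s,\ \sin\theta(s)\,w)$, where $\theta$ is analytic and nonconstant with values in $(0,\pi/2)$. Then $r=(0,\sin\theta(s)\,w)$, so $\nu=1$.

The map of Section 5.1 is defined for any two sphere dimensions. Its residual $(0,\sqrt b\,w,\sqrt c\,s\otimes w)$ has a smooth left inverse, so $\nu=d_s$. ∎

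### A.3. Lemmas for rotation-invariant mixing

Projecting both decoders onto the closed span of the targets cannot increase (1). We may therefore work in the representation (3). For $x,y$ in the unit balls, put

$$
F(x,y)=\bigoplus_{i\ge0,\ j\ge1}\sqrt{c_{ij}}\;x^{\otimes i}\otimes y^{\otimes j}.
$$

Then $F(x,0)=0$ and $\langle F(x,y),F(x',y')\rangle=\Phi(x\cdot x',y\cdot y')$. The function $\Phi$ is $L$-Lipschitz in each argument on $[-1,1]^2$, and nondecreasing in each argument on $[0,1]^2$. For an independent copy $w'$ of $w$,

$$
\mathbb E\|r\|^2=1-\mathbb E\,\kappa(1,w\cdot w')\to\Phi(1,1). \tag{6}
$$

Write $\langle X,Y\rangle_2=\mathbb E\langle X,Y\rangle$, with norm $\|\cdot\|_2$. Set $k=2\lfloor\sqrt n\rfloor$ and $\zeta=L^{1/2}k^{-1/4}$. Take $n$ large enough that $k+3\le\min(n_s,n_w)$.

**Lemma 1 (Removing diffuse directions).** *Let $x,y$ be random vectors in the unit balls, and let $\mathcal G$ be a $\sigma$-field. Let $P$ be a $\mathcal G$-measurable orthogonal projector such that $x_\perp=(I-P)x$ satisfies $\Sigma:=\mathbb E[x_\perp x_\perp^\top\mid\mathcal G]\preceq I/k$. Then every square-integrable, $\mathcal G$-measurable $Z$ satisfies*

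$$
|\langle Z,F(x,y)-F(Px,y)\rangle_2|\le\zeta\|Z\|_2 .
$$

*The same holds for the second argument of $F$.*

*Proof.* Let $(x',y')$ be a conditionally independent copy of $(x,y)$ given $\mathcal G$. Since $x\cdot Px'=Px\cdot x'=Px\cdot Px'$,

$$
\begin{aligned}
\big\|\mathbb E[F(x,y)-F(Px,y)\mid\mathcal G]\big\|^2
&=\mathbb E\big[\Phi(x\cdot x',y\cdot y')-\Phi(Px\cdot Px',y\cdot y')\mid\mathcal G\big]\\
&\le L\,\mathbb E\big[\,|x_\perp\cdot x'_\perp|\mid\mathcal G\big]\\
&\le L\sqrt{\operatorname{tr}\Sigma^2}\ \le\ L/\sqrt k .
\end{aligned}
$$

The last step uses $\operatorname{tr}\Sigma\le1$. Cauchy–Schwarz gives the claim. The second argument is handled identically. ∎

Now fix any code. Let $P$ and $Q$ be the spectral projectors of

$$
\mathbb E[ss^\top\mid\hat w]\qquad\text{and}\qquad\mathbb E[ww^\top\mid s,\hat w],
$$

respectively, onto the eigenvalues above $1/k$. Both matrices have trace one, so both projectors have rank at most $k$. Define the random variables

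$$
u=Ps,\qquad v=Qw,\qquad \mathsf p=\|u\|^2,\qquad \mathsf q=\|v\|^2 .
$$

**Lemma 2 (Loss bound).** *Uniformly over codes and decoders, the blocks of $F$ contribute at least*

$$
(1+\omega)\Phi(1,1)-\mathbb E\,\Phi(\mathsf p,\mathsf q)-o(1)
$$

*to $\mathcal L$. This remains true if blocks are deleted from both $F$ and $\Phi$. In particular,*

$$
\Delta\ge\Phi(1,1)-\mathbb E\,\Phi(\mathsf p,\mathsf q)-o(1). \tag{7}
$$

*Proof.* Restrict $A$ and $D$ to the blocks in question. Put $T=A+D$ and $\bar\Phi=\mathbb E\,\Phi(\mathsf p,\mathsf q)=\|F(u,v)\|_2^2$. We have the identity

$$
\begin{aligned}
\langle T,F(s,w)\rangle_2={}&\langle A,F(s,w)\rangle_2-\langle A,F(u,w)\rangle_2+\langle D,F(s,w)-F(u,w)\rangle_2\\
&+\langle T,F(u,w)-F(u,v)\rangle_2+\langle T,F(u,v)\rangle_2 .
\end{aligned}
$$

Lemma 1 bounds the first four terms in absolute value:

- The first two are each at most $\zeta\|A\|_2$. Take $\mathcal G=\sigma(s)$ and the zero projector in the second argument, using $\mathbb E[ww^\top\mid s]=I/n_w$ and $F(\cdot,0)=0$.
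- The third is at most $\zeta\|D\|_2\le\zeta(\|A\|_2+\|T\|_2)$. Take $\mathcal G=\sigma(\hat w)$ and the projector $P$.
- The fourth is at most $\zeta\|T\|_2$. Take $\mathcal G=\sigma(s,\hat w)$ and the projector $Q$.

The last term is at most $\bar\Phi^{1/2}\|T\|_2$. Expanding the squares,

$$
\begin{aligned}
&\omega\|A-F(s,w)\|_2^2+\|T-F(s,w)\|_2^2\\
&\quad\ge(1+\omega)\Phi(1,1)+\omega\|A\|_2^2-2(\omega+3)\zeta\|A\|_2+\|T\|_2^2-2(\bar\Phi^{1/2}+2\zeta)\|T\|_2\\
&\quad\ge(1+\omega)\Phi(1,1)-\frac{(\omega+3)^2\zeta^2}{\omega}-(\bar\Phi^{1/2}+2\zeta)^2 .
\end{aligned}
$$

Since $\zeta\to0$ and $\bar\Phi\le1$, the first claim follows. The remaining blocks contribute nonnegatively, so (6) gives (7). ∎

**Lemma 3 (Information bound).** *Let $t_s=n_s-k-2$ and $t_w=n_w-k-2$. With $J(1)=\infty$,*

$$
t_s\,\mathbb EJ(\mathsf p)\le I(s;\hat w)+\tfrac k2\log n,\qquad t_w\,\mathbb EJ(\mathsf q)\le I(w;\hat w\mid s)+\tfrac k2\log n. \tag{8}
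$$

*If the code has at most $e^{nR}$ values, then also*

$$
\mathbb E\exp\big(t_sJ(\mathsf p)+t_wJ(\mathsf q)\big)\le e^{nR}n^k. \tag{9}
$$

*Proof.* Let $x$ be uniform on the unit sphere of $\mathbb R^m$, with $m\ge k+3$, and let $P_0$ be a fixed projector of rank $k$. Then $\|P_0x\|^2$ has the $\mathrm{Beta}(\frac k2,\frac{m-k}2)$ law. Integrating its density, and using that $k$ is even,

$$
\mathbb E\,e^{(m-k-2)J(\|P_0x\|^2)}=\binom{m/2-1}{k/2}\le m^{k/2}. \tag{10}
$$

The upper bound also holds for smaller ranks, by monotonicity.

Apply the Gibbs inequality $\mathbb E_\pi h\le\mathrm{KL}(\pi\|\sigma)+\log\mathbb E_\sigma e^h$ with $\sigma$ uniform. First take $\pi$ to be the law of $s$ given $\hat w$, and then the law of $w$ given $(s,\hat w)$. In each case the conditioning fixes the projector. Averaging and using (10) gives (8).

For (9), let $P_z$ and $Q_{s,z}$ be the projectors for the code value $z$, set to zero where undefined. The left side is at most

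$$
\sum_z\mathbb E\exp\big(t_sJ(\|P_zs\|^2)+t_wJ(\|Q_{s,z}w\|^2)\big).
$$

In each term, apply (10) to $w$ for fixed $s$, and then to $s$. ∎

**Matching construction.** We use the sphere covering theorem [17]. For fixed $p\in(0,1)$, the unit sphere of $\mathbb R^m$ can be covered by $\exp(mJ(p)+o(m))$ caps of the form $\{x:x\cdot z\ge\sqrt p\}$ with $\|z\|=1$.

Let $\chi_p(x)=\sqrt p\,z$ for the first cap containing $x$. Set $\chi_0(x)=0$ and $\chi_1(x)=x$. In all cases, $\|\chi_p(x)\|^2=p$ and $x\cdot\chi_p(x)\ge p$.

Let $A$ consist of the blocks of (3) with $j=0$, and let $D=F(\chi_p(s),\chi_q(w))$. For every $(s,w)$, monotonicity of $\Phi$ gives

$$
\|A-e\|^2=\Phi(1,1),\qquad\|A+D-e\|^2\le\Phi(1,1)-\Phi(p,q). \tag{11}
$$

### A.4. Proof of Proposition 3

**Proof of the limit.** If $\alpha J(p)+\beta J(q)<R$, the code $(\chi_p(s),\chi_q(w))$ has at most $e^{nR}$ values for large $n$. Such pairs are dense in the feasible set of (4). Equations (6) and (11) give the upper bound.

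Conversely, take any sequence of admissible codes. We have $t_s/n\to\alpha$, $t_w/n\to\beta$ and $k\log n=o(n)$. By (9) and Markov's inequality, for every $\eta>0$,

$$
\mathbb P\big(\alpha J(\mathsf p)+\beta J(\mathsf q)>R+\eta\big)\to0 .
$$

Every weak limit $\pi$ of the laws of $(\mathsf p,\mathsf q)$ on $[0,1]^2$ is thus supported on the feasible set. Hence $\limsup\mathbb E\,\Phi(\mathsf p,\mathsf q)\le\Psi(R)$, and (7) gives the lower bound.

**Proof of item 1.** If the sequence attains the limit, (7) forces every such $\pi$ to be supported on $\mathcal M_R$. The constraint in (4) is tight there, since $c_{01}>0$ makes $\Phi$ strictly increasing in $q$.

Along a subsequence converging to $\pi$, (8) and lower semicontinuity give

$$
\liminf\frac{I(s;\hat w)}n\ge\int\alpha J(p)\,d\pi,\qquad \liminf\frac{I(w;\hat w\mid s)}n\ge\int\beta J(q)\,d\pi .
$$

The right sides sum to $R$, while $I(s;\hat w)+I(w;\hat w\mid s)\le H(\hat w)\le nR$. Both normalized quantities therefore converge to these integrals, which proves the claim.

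**Proof of item 2.** Every maximizer has $q>0$, since $\Phi(p,0)=0$. If also $p>0$, the Lagrange condition gives

$$
\beta(1-p)\,\partial_p\Phi=\alpha(1-q)\,\partial_q\Phi .
$$

The left side is at most $Lq$, and the right side is at least $\alpha(1-q)c_{01}$. Feasibility forces $q\to0$ as $R\to0$, so equality is impossible for small $R$.

**Proof of item 3.** If $\gamma>0$, then $(1,1)$ is the unique maximizer of $\Phi$ on $[0,1]^2$, and both partial derivatives are positive there. Hence $\mathcal M_R$ tends to $(1,1)$ as $R\to\infty$.

Parametrize the tight constraint by $1-p=e^{-2R+\beta z}$ and $1-q=e^{-2R-\alpha z}$. Since $L<\infty$, the function $\Phi$ is $C^1$ on $[0,1]^2$. Thus, as $(p,q)\to(1,1)$,

$$
\Phi(1,1)-\Phi(p,q)=(1+o(1))\,e^{-2R}\big(\partial_p\Phi(1,1)\,e^{\beta z}+\partial_q\Phi(1,1)\,e^{-\alpha z}\big).
$$

The last factor is strictly convex and coercive in $z$, with minimizer

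$$
z^*=\log\frac{\alpha\,\partial_q\Phi(1,1)}{\beta\,\partial_p\Phi(1,1)}.
$$

The choice $z^*$ is feasible for large $R$. Comparing with it shows that $z\to z^*$ uniformly over $\mathcal M_R$. Finally, $\alpha J(p)=\alpha R-\alpha\beta z/2$. ∎

### A.5. Proof of Proposition 4

The function $\hat\phi$ is concave and bounded below on $[0,\infty)$, hence nondecreasing. Since $\phi(0)\le\phi(x)\le\phi(0)+2Lx$, it is also continuous, with $\hat\phi(0)=\phi(0)=\Phi(1,1)-\gamma$.

**Lower bound.** Suppose $I(s;\hat w)\le n_s\ell+o(n)$. Then (8) gives $\mathbb EJ(\mathsf p)\le\ell+o(1)$. By monotonicity and Jensen's inequality,

$$
\mathbb E\,\Phi(\mathsf p,\mathsf q)\le\mathbb E\,\phi(J(\mathsf p))\le\hat\phi\big(\mathbb EJ(\mathsf p)\big)\le\hat\phi(\ell)+o(1).
$$

Now apply (7). The case $\ell=0$ gives the claim for codes with leakage $o(n)$.

**Upper bound.** For $\ell=0$, use $\hat w=w$ and (11) with $(p,q)=(0,1)$.

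For $\ell>0$, fix $\eta>0$. By the two-point formula for a concave majorant and continuity of $\phi$, there are $t\in[0,1]$ and $x_1,x_2\ge0$ with

$$
tx_1+(1-t)x_2<\ell,\qquad t\phi(x_1)+(1-t)\phi(x_2)\ge\hat\phi(\ell)-\eta .
$$

Let $p(w)=1-e^{-2x_1}$ on a set of probability $t$, and $p(w)=1-e^{-2x_2}$ elsewhere. Use the code $\hat w=(w,\chi_{p(w)}(s))$. Since $s$ and $w$ are independent, for large $n$ we have

$$
I(s;\hat w)\le H\big(\chi_{p(w)}(s)\mid w\big)\le n_s\big(tx_1+(1-t)x_2\big)+o(n)\le n_s\ell .
$$

Equations (6) and (11), with $q=1$, give $\Delta\le\Phi(1,1)-\hat\phi(\ell)+\eta+o(1)$. Let $\eta\to0$. ∎

### A.6. Proof of Proposition 5

**Proof of item 1.** By (8), $\mathsf p\to0$ in probability. Apply Lemma 2 with the block $(0,1)$ deleted. The remaining blocks of $F$ contribute at least

$$
\omega\big(\Phi(1,1)-c_{01}\big)+\gamma-o(1)
$$

to the loss. By hypothesis and (6), the total loss is at most $\omega\Phi(1,1)+\gamma+o(1)$. The block $(0,1)$ therefore contributes at most $\omega c_{01}+o(1)$.

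The target in that block is $\sqrt{c_{01}}\,w$, which has conditional mean zero and squared norm $c_{01}$. Applying (2) to this block gives $\mathbb E\|D_{01}-\sqrt{c_{01}}\,w\|^2\to0$. Take $\Gamma D=D_{01}/\sqrt{c_{01}}$.

**Proof of item 2.** Let $\hat w$ be independent of $s$, and put

$$
h=\mathbb E[r\mid\hat w]=\mathbb E[e\mid\hat w]-\mathbb Ee .
$$

The variable $r-h$ is orthogonal to all functions of $\hat w$. It is also orthogonal to all functions of $s$, since $\mathbb E[r\mid s]=\mathbb E[h\mid s]=0$. By the identity in (2), the least excess loss for this code is $\mathbb E\|r\|^2-\mathbb E\|h\|^2$, attained at $A=\mu$ and $D=h$.

Let $(s',w')$ be a conditionally independent copy of $(s,w)$ given $\hat w$. Then

$$
\mathbb E\|h\|^2+\|\mathbb Ee\|^2=\mathbb E\,\kappa(s\cdot s',w\cdot w')\le\mathbb E\,\kappa(s\cdot s',1).
$$

Because $\hat w$ is independent of $s$, the vectors $s$ and $s'$ are independent and uniform. The right side is therefore the same for all admissible codes.

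By the assumption on $\kappa$, equality holds exactly when $w=w'$ almost surely, that is, when $w$ is a function of $\hat w$. The code $\hat w=w$ achieves equality, so the minimum is attained and every minimizer determines $w$.

For such a code, the pair $(\hat w,w)$ is independent of $s$. Thus $\hat w$ is conditionally independent of $s$ given $w$. It is also a deterministic function of $(s,w)$, so it is almost surely a function of $w$ alone. ∎
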